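# WHERE DOES THE ACTION GAP COME FROM? IGNITION AND HYSTERESIS IN HINDSIGHT ACTOR–CRITIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

KERL scores an action by its posterior-averaged goal occupancy measure, which can separate actions whose Q-values nearly coincide. We ask how large this separation is and whether learning can create it. Fix any finite continuous-time environment with distinguishable actions, and let $\delta=1-\gamma$ be the time step. We prove that during training the separation has order exactly $\delta+\iota^2$, where $\iota$ measures how much the policy depends on its commanded goal. Training therefore has two critical temperatures. A uniform policy stays almost goal-blind forever above a temperature of order $\sqrt\delta$, and quickly becomes goal-dependent below it. Once present, goal dependence survives up to a temperature independent of $\delta$. With a Q-function as critic, both temperatures have order $\delta$. Under an entropy floor, the same thresholds govern the return. Under an entropy target, KERL achieves a constant gain at every control frequency, even with critic errors of constant size.

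| Critic | Action gap | Temperature needed to create goal dependence | Temperature needed to keep it |
|---|---|---|---|
| Q-function of a Markov policy | $\delta$ | $\delta$ | $\delta$ |
| Posterior-averaged occupancy | $\delta+\iota^2$ | $\sqrt\delta$ | $1$ |

Table 1: **Where does the action gap come from?** Orders of magnitude as $\delta\to0$. Every entry has matching upper and lower bounds.

## 1 INTRODUCTION

When an agent acts at high frequency, one action barely changes its future. The Q-values at a state then differ only by the order of the time step, and small errors suffice to reorder them (Baird, 1993; Tallec et al., 2019).

The KERL paper (Anonymous, 2026) observes that hindsight relabeling seems to escape this problem. In its Figure 3, two actions have almost equal Q-values and very different posterior-averaged goal occupancies. The reason is that an action carries evidence about the commanded goal, and the command shapes the rest of the episode.

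The policy in that illustration already follows its commands. An untrained policy does not, so its actions carry no such evidence. Can the critic give the actor the goal dependence on which the critic's own signal relies?

Our first contribution (see Sec. 3) is a **square law** for the action gap. Posterior averaging adds a term quadratic in the goal dependence of the policy. This term cannot cancel, however badly the policy follows its commands.

Our second contribution (see Sec. 4) is the resulting phase diagram. Goal dependence appears, or *ignites*, at temperatures of order $\sqrt\delta$ and persists up to temperatures of order one. Between the two, the outcome of training depends on its history. The diagram also holds for contrastive RL (CRL) when occupancies are bounded below.

Our third contribution (see Sec. 5) turns goal dependence into return. We do so in every such environment under an entropy constraint, and in corridors without one. A two-state example gives the exact ignition constant. Related work is discussed in App. A, and all proofs are in App. B.

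## 2 ACTION GAPS AT HIGH CONTROL FREQUENCY

**Problem setting.** The state space $\mathcal S$ and goal space $\mathcal G$ are finite, with state-to-goal map $\varphi$. Each state has a finite set $\mathcal A_s$ of at least two actions. The initial distribution $p_0$ and command distribution $p_g$ have full support. Goals have Euclidean features $z_g$ with $\|z_g\|\le1$, which may be exact kernel features or random ones. Their convex hull is $\mathcal C$.

Action $a$ makes state $s$ jump to $s'\ne s$ at rate $L_a(s,s')$. The total rate is at most $\kappa$, and $L_a(s,s)$ is minus this total. We measure time in units of the discount horizon and set

$$\gamma=1-\delta,\qquad \mathcal P(s'\mid s,a)=\mathbf 1_{\{s'=s\}}+\frac{\delta}{\gamma}L_a(s,s'),\qquad 0<\delta\le\min\Big\{\frac14,\frac1{1+\kappa}\Big\}.$$

Decreasing $\delta$ controls the same system more often. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the environment, including its features. They never depend on $\delta$, the temperature, the policy or the iteration.

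**Embedded values.** For a Markov policy $\sigma(a\mid s)$, let $V_\sigma(s)$ and $Q_\sigma(s,a)$ be the expectations of $\delta\sum_{t\ge0}\gamma^tz_{\varphi(s_t)}$ from $s$ and from $(s,a)$. Let $d_\sigma$ be the discounted state occupancy from $p_0$, and $L_\sigma$ the rate matrix averaged under $\sigma$. The matrix $R_\sigma=\delta(I-\gamma\mathcal P_\sigma)^{-1}=(I-L_\sigma)^{-1}$ is stochastic, and

$$V_\sigma=R_\sigma z_{\varphi},\quad d_\sigma=p_0R_\sigma,\quad Q_\sigma=V_\sigma+\delta B_\sigma,\quad B_\sigma(s,a)\triangleq\big((L_a-L_\sigma)V_\sigma\big)(s). \tag{1}$$

In particular, $V_\sigma$, $d_\sigma$ and the rescaled advantage $B_\sigma$ do not depend on $\delta$.

**The posterior-averaged critic.** Write $h$ for a commanded goal and $\pi_h=\pi(\cdot\mid\cdot,h)$. We abbreviate $V_{\pi_h}$ to $V_h$, and likewise for the other quantities. Goal-conditioned policies are strictly positive throughout.

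As in App. D of the KERL paper, a buffer sample is drawn as $h\sim p_g$, $s\sim d_h$, $a\sim\pi_h(\cdot\mid s)$. We write $\mathbb E_\pi$ for this law. The mean embedding of the posterior-averaged goal occupancy $\rho^\pi(\cdot\mid s,a)$ is

$$\mu^\pi(s,a)=\mathbb E_\pi[\,Q_h(s,a)\mid s,a\,].$$

The state-wise average policy $\bar\pi$ is the conditional law of $a$ given $s$.

**Action gap and goal dependence.** For a table $\mu$ and a policy $\pi$, define

$$\operatorname{gap}(\mu)\triangleq\max_{s,a,b}\|\mu(s,a)-\mu(s,b)\|,\qquad \iota(\pi)\triangleq\max_{s,h,h'}\|\pi_h(\cdot\mid s)-\pi_{h'}(\cdot\mid s)\|_1 .$$

We also use $\epsilon(\pi)\triangleq\max_{s,a,h}\big||\mathcal A_s|\,\pi_h(a\mid s)-1\big|$, the distance from the uniform policy $u$.

**Assumption 2.1 (distinguishable actions).** *There is $\lambda>0$ such that $\|\sum_av_aB_\sigma(s,a)\|\ge\lambda\|v\|_1$ for all $\sigma$, all $s$ and all $v$ with $\sum_av_a=0$.*

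This holds if $\varphi$ is injective, the kernel is characteristic, and the rows $L_a(s,\cdot)$ are affinely independent at each state (App. B.1). An example is any maze whose actions are moves to distinct neighbours, with or without a "stay" action. The assumption is in force except in Proposition 3.3 and Corollary 4.3.

## 3 THE SQUARE LAW

### 3.1 How large is the gap?

Eq. 1 and Assumption 2.1 give $\operatorname{gap}(Q_\sigma)\asymp\delta$ for every Markov policy. Posterior averaging changes this as follows.

**Theorem 3.1.** *For every goal-conditioned policy $\pi$, with smallest action probability $\pi_{\min}$,*

$$c\big(\delta+\iota(\pi)^2\big)\ \le\ \operatorname{gap}(\mu^\pi)\ \le\ C\big(\delta+\iota(\pi)^2/\pi_{\min}^2\big).$$

*For policies with $\pi_{\min}$ bounded below, this is equivalent to $\operatorname{gap}(\mu^\pi)\asymp\delta+I(a;h\mid s)$, where $I$ is conditional mutual information in the buffer.*

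The first term is the physical effect of the action. The second is what the action reveals about the command.

### 3.2 Why can it not cancel?

The lower bound comes from comparing the critic with the true advantage of the average policy.

**Lemma 3.2.** *For every $\pi$ and any choice of features,*

$$2\,\mathbb E_\pi\big\langle\mu^\pi(s,a),B_{\bar\pi}(s,a)\big\rangle\ \ge\ \delta\,\mathbb E_\pi\|B_{\bar\pi}(s,a)\|^2+\mathbb E_\pi\|V_h(s)-V_{\bar\pi}(s)\|^2 .$$

If different commands lead to different futures, the critic is positively correlated with the true advantage, with a margin that survives $\delta\to0$. No command needs to reach its own goal.

### 3.3 Why is it only quadratic?

A small goal dependence enters twice. It limits how far an action moves the posterior, and it limits how much the futures of different commands differ. This argument needs no finite state space.

**Proposition 3.3.** *Consider any MDP with finitely many actions, discount $1-\delta$, and Hilbert-valued features of norm at most one. Suppose a Markov policy $\sigma$ and a number $K\ge1$ satisfy, for all $s,a,b$,*

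$$\|Q_\sigma(s,a)-Q_\sigma(s,b)\|\le K\delta,\qquad \mathrm{TV}\big(\mathcal P(\cdot\mid s,a),\mathcal P(\cdot\mid s,b)\big)\le K\sqrt\delta. \tag{2}$$

*Let each episode in the buffer follow some Markov policy $\pi_h$ with $|\pi_h/\sigma-1|\le\epsilon\le\frac12$. Then the posterior-averaged critic has gap at most $3K^2(\delta+\epsilon^2)$.*

The environments of Sec. 2 satisfy Eq. 2 for every $\sigma$, with $K=\max\{1,4\kappa\}$.

## 4 IGNITION AND HYSTERESIS

### 4.1 From action gap to goal dependence

Given a critic $\hat\mu$ with values in $\mathcal C$, KERL's default actor objective with entropy coefficient $1/\beta$ is maximized by

$$\pi'(a\mid s,g)\ \propto\ \exp\big(-\beta\|\hat\mu(s,a)-z_g\|^2\big). \tag{3}$$

**Lemma 4.1.** *The policy in Eq. 3 satisfies $\iota(\pi')\asymp\epsilon(\pi')\asymp\min\{1,\beta\operatorname{gap}(\hat\mu)\}$.*

The lemma uses the distance form of the objective: whenever two actions have different embeddings, each is preferred to the other for some goal.

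### 4.2 The phase diagram

*Exact KERL at temperature $\alpha$* obtains $\pi^{n+1}$ from Eq. 3 with $\hat\mu=\mu^{\pi^n}$ and $\beta=1/\alpha$. Write $\iota_n=\iota(\pi^n)$ and $n_\alpha=2+\log_2\log_2(1/\alpha)$.

**Theorem 4.2.** *For all $n\ge1$, exact KERL satisfies*

$$\iota_{n+1}\asymp\min\Big\{1,\ \frac{\delta+\iota_n^2}{\alpha}\Big\}. \tag{4}$$

*Moreover, there are constants $c,C$ for which the following hold.*

1. ***Trap.*** *If $\alpha\ge C\sqrt\delta$ and $\pi^0=u$, then $\iota_n\asymp\delta/\alpha$ for all $n\ge1$.*
2. ***Ignition.*** *If $\alpha\le c\sqrt\delta$, then from every $\pi^0$ we have $\iota_n\ge c$ for all $n\ge n_\alpha$.*
3. ***Persistence.*** *If $\alpha\le c$ and $\iota_0\ge C\alpha$, then $\iota_n\ge c$ for all $n\ge n_\alpha$.*

*The same holds for entropy-regularized CRL, $\pi^{n+1}(a\mid s,g)\propto\rho^{\pi^n}(g\mid s,a)^{1/\alpha}$, if Assumption 2.1 holds for one-hot features and all goal occupancies are bounded below by a constant.*

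Take any temperature in the window $C\sqrt\delta\le\alpha\le c$. A run from the uniform policy never ignites. Another run that spends a few iterations below $c\sqrt\delta$ and then returns to $\alpha$ stays goal-dependent forever. This dependence on history is the hysteresis of the title.

The window is caused by posterior averaging. If the critic were $Q_{\bar\pi}$, as in the analysis of Eysenbach et al. (2022), Lemma 4.1 would give $\iota_{n+1}\asymp\min\{1,\delta/\alpha\}$ regardless of history.

The trap also exists with continuous states and rolling buffers.

**Corollary 4.3.** *In the setting of Proposition 3.3, suppose Eq. 2 holds for $\sigma=u$, with $\delta\le\frac14$ and $\alpha\ge48K^2\sqrt\delta$. Start KERL from $u$, and fit each critic exactly to any mixture of the iterates so far. Then $\epsilon(\pi^n)\le48K^2\delta/\alpha$ for all $n$.*

This covers the point mass $s'=s+\delta a+\sqrt\delta\,\xi$ in $\mathbb R^d$, with $\|a\|\le1$ and standard Gaussian $\xi$. If $s\mapsto z_{\varphi(s)}$ is $\Lambda$-Lipschitz, so is $V_u$ by translation invariance, and one can take $K=\max\{1,2\Lambda\}$.

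## 5 FROM GOAL DEPENDENCE TO RETURN

Let $\nu_h=\sum_sp_0(s)V_h(s)$. Then $\langle\nu_h,z_g\rangle$ is the return of command $h$ under KERL's kernel reward for goal $g$. We measure the *gain* from being told the right goal:

$$\Gamma(\pi)\triangleq\mathbb E_{g\sim p_g}\langle\nu_g,z_g\rangle-\mathbb E_{g,h\sim p_g}\langle\nu_h,z_g\rangle,$$

where $g$ and $h$ are independent. For one-hot features and uniform $p_g$, this is the discounted fraction of time at the goal minus the chance level $1/|\mathcal G|$. We always have $|\Gamma|\le C\iota$, so the trapped agent gains almost nothing. Write $\Gamma_n=\Gamma(\pi^n)$.

### 5.1 Entropy floors and targets

Following Haarnoja et al. (2018), we constrain the average entropy. Let $\mathcal E_n(\beta)$ be the KL divergence of Eq. 3 from $u$, averaged over states from the buffer of $\pi^n$ and independent goals $g\sim p_g$. *KERL with floor $\eta$* uses

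$$\beta_n=\sup\{\beta\le1/\alpha:\ \mathcal E_n(\beta)\le\eta^2\}.$$

For $\alpha=0$, the floor becomes an entropy target.

**Theorem 5.1.** *There is a constant $\eta_0>0$ such that the following hold for $0<\eta\le\eta_0$, with constants independent of $\eta$.*

1. *Let $\alpha>0$ and let the critic be exact. Then $\Gamma_n\asymp\iota_n$ for all $n\ge2$. In addition:*
   - *If $\alpha\ge C\sqrt\delta$ and $\pi^0=u$, then $\Gamma_n\asymp\min\{\eta,\delta/\alpha\}$ for all $n\ge2$.*
   - *If $\alpha\le c\eta$, and either $\alpha\le c\sqrt\delta$ or $\iota_0\ge C\alpha$, then $\Gamma_n\asymp\eta$ for all $n\ge n_\alpha$.*
2. *Let $\alpha=0$ and let the critics take values in $\mathcal C$. Suppose $\hat\mu^0$ is any table with nonzero gap, and $\max_{s,a}\|\hat\mu^n-\mu^{\pi^n}\|\le c\eta^2$ for $n\ge1$. Then $\Gamma_n\asymp\eta$ for all $n\ge2$.*

In Part 2, the first critic need not contain any information about the environment, and later errors may be adversarial. Neither the tolerated error nor the gain depends on $\delta$. In a Q-function, by comparison, errors of size $4\kappa\delta$ can permute the actions arbitrarily.

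### 5.2 Corridors

In a corridor, no entropy constraint is needed.

**Proposition 5.2.** *Let $\mathcal S=\mathcal G=\{1,\dots,N\}$ with $N\ge2$, identity $\varphi$ and kernel $\min(g,g')/N$. Let actions $\pm$ move to $s\pm1$ at rate $\kappa$, doing nothing at a wall. Along exact KERL from $u$, under any sequence of temperatures, $\Gamma_n\asymp\iota_n$.*

### 5.3 The exact ignition constant

**Proposition 5.3.** *Let states, goals and actions be $\pm1$, with identity $\varphi$, features $z_g=g$ and uniform $p_0,p_g$. Let action $a$ move to state $a$ at rate $\kappa$. Run exact KERL from $u$ with $\alpha=\tau\sqrt\delta$, and put $\tau^*=4\kappa/(1+\kappa)$. For fixed $\tau$ and small enough $\delta$:*

- *If $\tau>\tau^*$, then $\pi^n(a=g\mid s,g)=\frac12+O(\sqrt\delta)$ for all $n$.*
- *If $\tau<\tau^*$, then $\pi^n(a=g\mid s,g)\ge1-e^{-c/\alpha}$ for all large $n$.*

The long-run policy thus jumps from chance to almost optimal at $\alpha=(\tau^*+o(1))\sqrt{1-\gamma}$.

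## 6 CONCLUSION

The large action gap that motivates KERL is produced by the policy's own goal dependence, and it is quadratic in that dependence. Hindsight actor–critic therefore needs a much lower temperature to start than to continue. A brief cold phase gets it started, and an entropy target gives a gain that does not depend on the control frequency.

**Limitations.** The lower bounds require a finite environment and Assumption 2.1, which fails if one action is an affine combination of others. The constants depend on the environment. Without an entropy constraint, the general theorem concerns goal dependence, and we prove a gain only in the examples of Sec. 5. We do not claim convergence or optimality in general. Whether neural agents show the same hysteresis remains untested.

## A RELATED WORK

**Hindsight critics.** Eysenbach et al. (2022) identify the hindsight critic with the Q-function of the average policy. They prove approximate policy improvement after filtering the relabeled data. Ghugare et al. (2024) show that a mixture of policies and its average have different conditional futures. The KERL paper makes this point for commanded goals and illustrates the enlarged action gap, without bounding it. To our knowledge, the size of this gap and the resulting thresholds have not been determined before.

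**Action gaps.** The collapse of Q-values at rate $\delta$ is due to Baird (1993), Tallec et al. (2019) and Jia & Zhou (2023). Known remedies rescale advantages or modify the Bellman operator (Bellemare et al., 2016). Wiltzer et al. (2024) show that return distributions collapse at rate $\sqrt\delta$ in Wasserstein distance. Their square root comes from diffusion noise, whereas ours comes from balancing $\delta$ against $\iota^2$. Those collapse results fix the policy followed after the first action, so the $\iota^2$ term is absent.

**Information in actions.** Korniak et al. (2026) find that action chunks help CRL by carrying more information about future goals. Zhou et al. (2026) study how such information decays with the relabeling horizon. Theorem 3.1 concerns information about the commanded goal, and Theorem 4.2 follows its feedback through training.

**Borrowed ideas.** Lemma 3.2 adapts the weighted-norm contraction argument of temporal-difference analysis (Tsitsiklis & Van Roy, 1997). Eq. 6 is the performance difference identity (Kakade & Langford, 2002). Parameter-space exploration already uses perturbations held for a whole episode to obtain a frequency-independent signal (Sehnke et al., 2010; Salimans et al., 2017). Here the commands play that role. Eq. 3 is the assignment step of deterministic annealing (Rose et al., 1990), where clusters split through a linear instability. The feedback in Eq. 4 is quadratic, which produces the hysteresis.

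## B PROOF OF PAPER RESULTS

### B.1 Basic facts

Reading $d_\sigma(I-L_\sigma)=p_0$ at $s$ and dropping the inflow gives the first bound below. The others follow from Assumption 2.1 and $\|V_\sigma\|\le1$:

$$d_\sigma(s)\ge\frac{p_0(s)}{1+\kappa},\qquad 2\lambda\le\|B_\sigma(s,a)-B_\sigma(s,b)\|\le4\kappa\quad(a\ne b). \tag{5}$$

Every pair $(h,s)$ therefore has buffer probability at least $c$.

Subtracting the equations $(I-L_\sigma)V_\sigma=z_\varphi$ for two policies gives

$$\big((I-L_{\sigma'})(V_{\sigma'}-V_\sigma)\big)(s)=\sum_a(\sigma'-\sigma)(a\mid s)\,B_\sigma(s,a). \tag{6}$$

Summing against $d_{\sigma'}$ turns the left side into $\nu_{\sigma'}-\nu_\sigma$. Hence $\|\nu_h-\nu_{h'}\|\le C\iota$ and $|\Gamma|\le C\iota$. The identity $R_{\sigma'}-R_\sigma=R_{\sigma'}(L_{\sigma'}-L_\sigma)R_\sigma$ shows that $d_\sigma$ and $B_\sigma$ are Lipschitz in $\sigma$.

Eq. 2 holds with $K=\max\{1,4\kappa\}$. Its first part follows from Eq. 5. Its second holds because a step leaves the current state with probability at most $\kappa\delta/\gamma$.

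Finally, we verify the sufficient condition for Assumption 2.1. For a nonzero zero-sum $v$, affine independence makes $r=\sum_av_aL_a(s,\cdot)$ a nonzero zero-sum row. So is $rR_\sigma$, because $R_\sigma$ is invertible and stochastic. With injective $\varphi$ and a characteristic kernel, $\sum_av_aB_\sigma(s,a)=rR_\sigma z_\varphi\ne0$. Compactness of the policies and of the zero-sum vectors with $\|v\|_1=1$ gives $\lambda>0$.

### B.2 Proof of Lemma 3.2

Put $B=B_{\bar\pi}$ and $W_h=V_h-V_{\bar\pi}$. Extend a buffer sample by $s'\sim\mathcal P(\cdot\mid s,a)$, and let

$$Y=\delta B(s,a)+\gamma W_h(s').$$

Since $Q_h(s,a)=Q_{\bar\pi}(s,a)+\gamma\,\mathbb E[W_h(s')\mid h,s,a]$, we have $\mathbb E[Y\mid h,s,a]=Q_h(s,a)-V_{\bar\pi}(s)$. Therefore

$$\mathbb E[Y\mid s,a]=\mu^\pi(s,a)-V_{\bar\pi}(s),\qquad \mathbb E[Y\mid h,s]=W_h(s).$$

Also $\mathbb E[B\mid s]=0$. Expanding $\|Y-\delta B\|^2$ gives

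$$2\delta\,\mathbb E\langle\mu^\pi,B\rangle=2\,\mathbb E\langle Y,\delta B\rangle=\delta^2\,\mathbb E\|B\|^2+\mathbb E\|Y\|^2-\gamma^2\,\mathbb E\|W_h(s')\|^2.$$

By Jensen's inequality, $\mathbb E\|Y\|^2\ge\mathbb E\|W_h(s)\|^2$. The flow equation $\gamma d_h\mathcal P_h=d_h-\delta p_0\le d_h$ gives $\gamma\,\mathbb E\|W_h(s')\|^2\le\mathbb E\|W_h(s)\|^2$. The last two terms of the display thus sum to at least $\delta\,\mathbb E\|W_h(s)\|^2$. Divide by $\delta$. ∎

### B.3 Proof of Proposition 3.3

Now let $W_h=V_h-V_\sigma$. It satisfies

$$W_h(s)=\sum_a(\pi_h-\sigma)(a\mid s)\,Q_\sigma(s,a)+\gamma(\mathcal P_hW_h)(s).$$

The coefficients in the sum add to zero and have $\ell_1$ norm at most $\epsilon$. The sum therefore has norm at most $K\delta\epsilon/2$, so $\sup_s\|W_h(s)\|\le K\epsilon/2$.

Fix $s$. Let $w$ be the posterior of $h$ given $s$, and $w_a$ its posterior given $(s,a)$. The density of $w_a$ with respect to $w$ is $r_h/\mathbb E_wr_h$, where $r_h=\pi_h(a\mid s)/\sigma(a\mid s)\in[1-\epsilon,1+\epsilon]$. The standard deviation of $r_h$ is at most $\epsilon$, so $\|w_a-w\|_1\le\epsilon/(1-\epsilon)\le2\epsilon$.

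Omitting $s$ from the notation, $Q_h(a)=Q_\sigma(a)+\gamma\mathcal P_aW_h$. Hence

$$\mu(a)-\mu(b)=\big[Q_\sigma(a)-Q_\sigma(b)\big]+\gamma\int(\mathcal P_a-\mathcal P_b)W_h\,dw_a+\gamma\int\mathcal P_bW_h\,d(w_a-w_b).$$

The three terms have norms at most $K\delta$, $K^2\epsilon\sqrt\delta$ and $2K\epsilon^2$. Conclude with $\epsilon\sqrt\delta\le(\delta+\epsilon^2)/2$. ∎

### B.4 Proof of Theorem 3.1

For the upper bound, apply Proposition 3.3 with $\sigma$ equal to any one $\pi_h$ and $\epsilon=\iota/\pi_{\min}$. If $\epsilon>\frac12$, use instead that every gap is at most $2$.

For the lower bound, take $B$ and $W_h$ as in App. B.2. Draw $s$ from the buffer, draw $a,b$ independently from $\bar\pi(\cdot\mid s)$, and let $q=\Pr(a\ne b)\in(0,1]$. Since $\mathbb E[B\mid s]=0$, Eq. 5 gives

$$2\,\mathbb E\langle\mu^\pi,B\rangle=\mathbb E\big\langle\mu^\pi(s,a)-\mu^\pi(s,b),\,B(s,a)-B(s,b)\big\rangle\le4\kappa q\operatorname{gap}(\mu^\pi).$$

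Subtracting two instances of Eq. 6 gives

$$\big((I-L_h)W_h-(I-L_{h'})W_{h'}\big)(s)=\sum_a(\pi_h-\pi_{h'})(a\mid s)\,B(s,a).$$

Choose $s,h,h'$ attaining $\iota$. The right side has norm at least $\lambda\iota$, and the left side has norm at most $2(1+2\kappa)\max_{h,s}\|W_h(s)\|$. Together with Eq. 5, this yields

$$\mathbb E\|W_h(s)\|^2\ge c\,\iota^2,\qquad \mathbb E\|B\|^2=\tfrac12\mathbb E\|B(s,a)-B(s,b)\|^2\ge2\lambda^2q. \tag{7}$$

Lemma 3.2 now gives $4\kappa q\operatorname{gap}(\mu^\pi)\ge2\lambda^2q\,\delta+c\,\iota^2$. Divide by $4\kappa q$ and use $q\le1$.

Finally, $I(a;h\mid s)=\mathbb E\,\mathrm{KL}(\pi_h(\cdot\mid s)\,\|\,\bar\pi(\cdot\mid s))$. This is at least $c\,\iota^2$ by Pinsker's inequality and Eq. 5. It is at most $\iota^2/\pi_{\min}$ because $\mathrm{KL}\le\chi^2$. ∎

### B.5 Proof of Lemma 4.1

Fix a state and actions $a,b$, and write $\hat\mu_a=\hat\mu(s,a)$. The log-odds are

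$$\ell(g)=\log\frac{\pi'(b\mid s,g)}{\pi'(a\mid s,g)}=2\beta\Big\langle\hat\mu_b-\hat\mu_a,\ z_g-\frac{\hat\mu_a+\hat\mu_b}2\Big\rangle .$$

They satisfy

$$\min_g\ell\le0\le\max_g\ell,\qquad \max_g\ell-\min_g\ell\asymp\beta\|\hat\mu_a-\hat\mu_b\|. \tag{8}$$

The first statement holds because the midpoint lies in $\mathcal C$, so some average of $\ell$ vanishes. For the second, $\hat\mu_b-\hat\mu_a$ lies in the finite-dimensional space $\mathcal H_0=\operatorname{span}\{z_g-z_{g'}\}$. On that space, $v\mapsto\max_{g,g'}\langle v,z_g-z_{g'}\rangle$ is a norm. The rest of the proof uses only Eq. 8.

Let $x=\beta\operatorname{gap}(\hat\mu)$ and $A=\max_s|\mathcal A_s|$. All log-odds are $O(x)$, so $\epsilon(\pi')\le\min\{A,e^{Cx}-1\}$. Together with $\iota\le2\epsilon$, this gives the upper bounds.

For the lower bound, we may assume $\iota(\pi')\le1/A$. Work at a state attaining the gap. Let $a$ be a most likely action for some fixed goal. Then $\pi'(a\mid s,g)\ge1/(2A)$ for every $g$. Choose $b$ with $\|\hat\mu_a-\hat\mu_b\|\ge\operatorname{gap}(\hat\mu)/2$.

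The odds $e^{\ell(g)}$ have denominators at least $1/(2A)$, so they vary with $g$ by at most $4A^2\iota(\pi')$. By Eq. 8, they vary by

$$e^{\max\ell}\big(1-e^{-(\max\ell-\min\ell)}\big)\ge1-e^{-cx}.$$

Hence $\iota(\pi')\ge c\min\{1,x\}$. ∎

### B.6 Proof of Theorem 4.2 and Corollary 4.3

Lemma 4.1 and Theorem 3.1 give the lower bound in Eq. 4 for all $n\ge0$, with some constant $c_1\le1$.

If $n\ge1$ or $\pi^n=u$, then $\epsilon(\pi^n)\le C\iota_n$ by Lemma 4.1. Proposition 3.3 with $\sigma=u$ gives $\operatorname{gap}(\mu^{\pi^n})\le C(\delta+\iota_n^2)$. This bound is trivial when $\epsilon(\pi^n)>\frac12$. Lemma 4.1 then gives the upper bound in Eq. 4, with some constant $C_1\ge1$.

*Trap.* Let $\alpha\ge2C_1\sqrt\delta$. If $\iota_n\le\sqrt\delta$, then

$$c_1\delta/\alpha\le\iota_{n+1}\le2C_1\delta/\alpha\le\sqrt\delta.$$

Induct from $\iota_0=0$.

*Ignition and persistence.* Put $y_n=c_1\iota_n/\alpha$ and $M=c_1^2/\alpha$. The lower bound reads

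$$y_{n+1}\ge\min\{M,\ c_1^2\delta/\alpha^2+y_n^2\}.$$

Suppose $\alpha\le c_1^2/2$, so that $M\ge2$. If $\alpha\le c_1\sqrt{\delta/2}$ or $\iota_0\ge2\alpha/c_1$, then $y_1\ge2$. By induction, $y_n\ge\min\{M,2^{2^{n-1}}\}$. Since $M\le1/\alpha$, every $n\ge n_\alpha$ has $y_n\ge M$, that is, $\iota_n\ge c_1$. The same recursion preserves $\iota_n\ge c_1$ at every later temperature up to $c_1^2/2$.

*CRL.* With one-hot features, the embeddings are the occupancies $\rho_a,\rho_b$ themselves, and $\ell(g)=\beta\log(\rho_b(g)/\rho_a(g))$. Both occupancies sum to one, so $\min\ell\le0\le\max\ell$. Both are bounded below, so $\max|\ell|\asymp\beta\|\rho_a-\rho_b\|$. Thus Eq. 8 holds, and the proof applies unchanged.

*Corollary 4.3.* Suppose all iterates so far have $\epsilon\le\sqrt\delta$. By Proposition 3.3, the gap is at most $6K^2\delta$. The log-odds in Eq. 3 are then at most $x=24K^2\delta/\alpha\le\sqrt\delta/2$ in absolute value. The next iterate has $\epsilon\le e^x-1\le2x\le\sqrt\delta$, which closes the induction. ∎

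### B.7 Proof of Theorem 5.1

**Lemma B.1.** *There is $c_0>0$ with the following property. Let $G=\operatorname{gap}(\mu^\pi)$ and $x=\beta\operatorname{gap}(\hat\mu)$. If $\epsilon(\pi)\le c_0$, $\max_{s,a}\|\hat\mu-\mu^\pi\|\le c_0G$ and $x\le c_0$, then the policy in Eq. 3 has $\Gamma(\pi')\ge cx$.*

*Proof.* Expanding the softmax gives

$$|\mathcal A_s|\,\pi'(a\mid s,g)=1+2\beta\langle\hat\mu(s,a),z_g\rangle+f_1(s,a)+f_2(s,g)+O(x^2)$$

for some functions $f_1,f_2$. Use Eq. 6 with $\sigma=u$ and $\sigma'=\pi'_g$. Both $\pi'_g-u$ and $d_{\pi'_g}-d_u$ are $O(x)$, so replacing $d_{\pi'_g}$ by $d_u$ costs $O(x^2)$. The term $f_2$ drops out because $\sum_aB_u(s,a)=0$, and the contribution of $f_1$ is independent of $g$. Thus

$$\nu_{\pi'_g}=v+2\beta\,\mathbb E_u\big[\langle\hat\mu(s,a),z_g\rangle B_u(s,a)\big]+O(x^2),$$

with $v$ independent of $g$. Let $\bar z$ and $\Sigma$ be the mean and covariance of $z_g$ under $p_g$. Then

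$$\Gamma(\pi')=\mathbb E_g\langle\nu_{\pi'_g},z_g-\bar z\rangle=2\beta\,\mathbb E_u\langle\hat\mu,\Sigma B_u\rangle+O(x^2).$$

Replacing $\hat\mu$ by $\mu^\pi$ changes the last expectation by $O(c_0G)$. Next compare $\mathbb E_u\langle\mu^\pi,\Sigma B_u\rangle$ with $\mathbb E_\pi\langle\mu^\pi,\Sigma B_{\bar\pi}\rangle$. In each, the advantage has mean zero given $s$. We may therefore subtract $\mu^\pi(s,a_s)$ for a fixed action $a_s$, leaving a vector of norm at most $G$. By App. B.1, the two sampling laws and the two advantages differ by $O(c_0)$. The two expectations thus differ by $O(c_0G)$.

Apply Lemma 3.2 to the features $\Sigma^{1/2}z_g$. The operator $\Sigma$ is positive definite on $\mathcal H_0$, which contains all advantages and all differences of values. For $c_0\le\frac12$, the probability $q$ in Eq. 7 and $\pi_{\min}$ are bounded below. Eq. 7 and Theorem 3.1 then give

$$\mathbb E_\pi\langle\mu^\pi,\Sigma B_{\bar\pi}\rangle\ge c\big(\delta+\iota(\pi)^2\big)\ge c'G.$$

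Altogether, $\Gamma(\pi')\ge2\beta G(c'-Cc_0)-Cx^2$, where $c'$ and $C$ do not depend on $c_0$. Since $|x-\beta G|\le2c_0\beta G$, a small enough $c_0$ proves the claim. ∎

We now prove the theorem. Write $G_n$ for the gap of the critic used at iteration $n$. Pinsker's inequality, $\mathrm{KL}\le\chi^2$, Eq. 5 and Lemma 4.1 give $\mathcal E_n(\beta)\asymp\min\{1,\beta G_n\}^2$.

For small $\eta_0$ and $G_n>0$, the constraint therefore forces $\beta_nG_n\le C\eta<1$. By continuity, either $\beta_n=1/\alpha$ or $\mathcal E_n(\beta_n)=\eta^2$. In both cases,

$$\iota_{n+1}\asymp\epsilon(\pi^{n+1})\asymp\beta_nG_n\asymp\min\{\eta,\ G_n/\alpha\}. \tag{9}$$

*Part 1.* Here $G_n>0$ by Theorem 3.1. For small $\eta_0$, Eq. 9 shows that Lemma B.1 applies to $\pi^n$ for all $n\ge1$. With $|\Gamma|\le C\iota$, it gives $\Gamma_{n+1}\asymp\iota_{n+1}$. Eq. 9 and the gap bounds of App. B.6 also give Eq. 4 with $1$ replaced by $\eta$. The inductions of App. B.6, now with $M=c_1^2\eta/\alpha$, prove the two cases.

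*Part 2.* Suppose $G_{n-1}>0$. Eq. 9 gives $\iota_n\asymp\epsilon(\pi^n)\asymp\eta$, so $\operatorname{gap}(\mu^{\pi^n})\ge c\eta^2$ by Theorem 3.1. If the constant in the error tolerance is small enough, then $G_n>0$ and Lemma B.1 applies. Hence $\Gamma_{n+1}\asymp\eta$. Induct from $G_0>0$. ∎

### B.8 Proof of Proposition 5.2

Use the features $z_g=N^{-1/2}(\mathbf 1_{\{g\ge j\}})_{j=1}^N$ and order vectors coordinatewise. Assumption 2.1 holds by App. B.1.

For every $\sigma$, the vector $V_\sigma(s)$ is the mean feature of a birth–death chain at an independent exponential time. Two copies of that chain can be coupled so that they never cross. So $V_\sigma(s)$ is nondecreasing in $s$, and $B_\sigma(s,+)\ge B_\sigma(s,-)$.

Call $\pi$ *monotone* if $\pi_h(+\mid s)$ is nondecreasing in $h$ at every $s$. For such a policy, Eq. 6 and the nonnegativity of $R_\sigma$ show that $V_h$ is nondecreasing in $h$. Hence $Q_h(s,a)$ is nondecreasing in both $h$ and $a$.

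The posterior of $h$ given $(s,+)$ dominates the posterior given $(s,-)$ in likelihood ratio. It follows that $\mu^\pi(s,+)\ge\mu^\pi(s,-)$. The log-odds of $+$ in Eq. 3 are then nondecreasing in $g$, so the next policy is monotone. Since $u$ is monotone, every iterate is.

For a monotone policy, every term of $\Gamma=\frac12\mathbb E_{g,h}\langle\nu_g-\nu_h,z_g-z_h\rangle$ is nonnegative. Thus $\Gamma\ge c\langle\nu_N-\nu_1,z_N-z_1\rangle$. By Eq. 6,

$$\nu_N-\nu_1=\sum_sd_N(s)v(s),\qquad v(s)=\sum_a(\pi_N-\pi_1)(a\mid s)B_1(s,a)\ge0.$$

The first coordinate of $v(s)$ vanishes, so $\langle v(s),z_N-z_1\rangle\ge N^{-1/2}\|v(s)\|$. The commands $1$ and $N$ attain $\iota$, so $\max_s\|v(s)\|\ge\lambda\iota$. Eq. 5 gives $\Gamma\ge c\,\iota$, and the reverse bound is in App. B.1. ∎

### B.9 Proof of Proposition 5.3

Every iterate is symmetric under flipping all signs, so $\mathbb E[a\mid s,h]=xh+ys$ for some $x,y$. Then $\iota=2|x|$. With $\theta=1/(1+\kappa(1-y))$, Eq. 1 gives

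$$V_h(s)=\theta(s+\kappa xh),\qquad Q_h(s,a)=\theta s(1-\delta\kappa y)+\kappa\theta(\delta a+\gamma xh).$$

In the buffer, $\mathbb E[h\mid s]=\kappa\theta xs$, $\mathbb E[a\mid s]=(\kappa\theta x^2+y)s$ and $\operatorname{Cov}(a,h\mid s)=x\operatorname{Var}(h\mid s)$. Regressing $h$ on the binary variable $a$ gives, at both states,

$$G\triangleq\mu^\pi(s,+)-\mu^\pi(s,-)=2\kappa\theta\Big(\delta+\gamma x^2\,\frac{\operatorname{Var}(h\mid s)}{\operatorname{Var}(a\mid s)}\Big)>0.$$

Let $m_s$ be the midpoint of the two embeddings, so that $|m_s|\le1-G/2$. The next policy has mean action $\tanh(G(g-m_s)/\alpha)$. Its parameters satisfy $x'=G/\alpha+O((G/\alpha)^3)$ and $|y'|\le2G/\alpha$.

Put $X=x/\sqrt\delta$. For fixed $\tau$, uniformly over bounded $X$ and $y/\sqrt\delta$,

$$X'=\frac{\tau^*}{2\tau}\,(1+X^2)\,(1+o(1))\qquad\text{as }\delta\to0.$$

If $\tau>\tau^*$, the set $\{|x|\le\sqrt\delta,\ |y|\le2\sqrt\delta\}$ is therefore invariant for small $\delta$. This proves the first claim.

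If $\tau<\tau^*$, the limiting recursion from $X=0$ diverges, since its first step is positive and $X'\ge(\tau^*/\tau)X$. So for small $\delta$, after a number of steps depending only on $\tau$ and $\kappa$, the hypothesis $\iota\ge C\alpha$ of Theorem 4.2(3) holds. That theorem and Theorem 3.1 give $G\ge c$ for all large $n$. The log-odds of the action $a=g$ are $2G(1-gm_s)/\alpha\ge G^2/\alpha$, which proves the second claim. ∎
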